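\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\newcommand{\RR}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Escape Directions in Tensor Optimization:\\ A Short Proof for Lifted Matrix Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor lifting replaces the factor in a matrix sensing problem by a tensor of order $l$. Ma, Lavaei and Sojoudi showed that a critical point of the lifted problem has a rank-1 escape direction when it is nearly rank-1 and far from the ground truth. We give a short proof of this theorem, with an explicit constant and for every odd $l$. One scalar inequality for odd powers carries approximate stationarity down to the matrix problem and carries negative curvature back up. The proof avoids an intermediate proposition of the original argument, which we show to be false. We also derive the companion theorem, on the rank-1 bias of gradient descent, from the chain rule.
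\end{abstract}

\section{Introduction}
Matrix sensing asks for a positive semidefinite (PSD) matrix $M^*\in\RR^{n\times n}$ of rank at most $r\le n$, given the measurements $b=\cA(M^*)$. Here $\cA(M)=(\langle A_i,M\rangle)_{i=1}^m$ and the matrices $A_i$ are symmetric. The Burer--Monteiro factorization \cite{bm} leads to
\begin{equation}\label{eq:unlifted}
\min_{X\in\RR^{n\times r}}\ h_1(X):=\tfrac14\|\cA(XX^\top)-b\|^2\qquad\text{(Unlifted Problem).}
\end{equation}
When $\cA$ is far from an isometry on low-rank matrices, this problem can have spurious local minima \cite{zsl}. The lifted framework of \cite{mmls,mls} responds by taking tensor powers of the data:
\begin{equation}\label{eq:lifted}
\min_{W\in\RR^{n^l\times r^l}}\ h_l(W):=\tfrac14\|\cA^{\otimes l}(WW^\top)-b^{\otimes l}\|^2\qquad\text{(Lifted Problem).}
\end{equation}

Ma, Lavaei and Sojoudi \cite{mls} give two theorems about \eqref{eq:lifted}. Their Theorem~1 says that gradient descent (GD) from a small initialization produces nearly rank-1 tensors. Their Theorem~2, which they call their main result, concerns a critical point within relative distance $\kappa$ of $\hat X^{\otimes l}$. For large enough odd $l$, it provides a rank-1 escape direction when
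\begin{equation}\label{eq:source}
\|M^*-\hat X\hat X^\top\|_F^2\ \ge\ \frac{L_s}{\alpha_s}\lambda_r(\hat X\hat X^\top)\tr(M^*)+\mathcal O(r\kappa^{1/l}),
\end{equation}
where $L_s/\alpha_s$ is the restricted condition number of $\cA$. Their proof analyzes exactly rank-1 critical points, and then expands the lifted gradient and Hessian term by term using tensor nuclear norms. Yet \eqref{eq:source} is a condition on a matrix. This suggests a question: \emph{can the escape direction be found in the unlifted problem?}

We show that it can. The matrix $\hat X$ is almost stationary for $h_1$, condition \eqref{eq:source} then forces negative curvature of $h_1$ at $\hat X$, and every odd lift preserves negative curvature.

One point of interpretation is needed. The printed definition of ``$\kappa$-rank-1'' in \cite{mls} is degenerate. We use the bound on the remainder through which that hypothesis enters the original proof, and we include the scale of the tensor in $\hat X$. Appendix~\ref{app:def} shows that the theorem would be false under the literal reading of either point.

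\subsection{Related Works}
\textbf{Lifting in matrix sensing.} The lift was introduced for $r=1$ in \cite{mmls} and for general $r$ in \cite{mls}. We take from these papers the escape direction $(uq^\top)^{\otimes l}$, the factorization of inner products of tensor powers, and the plan of comparing a tensor with its dominant component. Shen et al.\ \cite{shen} build on this work to simulate lifted escape steps in matrix space. We know of no second proof of either theorem of \cite{mls}.

\textbf{Negative curvature in the unlifted problem.} Testing the Hessian on a rank-1 direction built from the smallest singular value of the factor is a standard device; see \cite{hlb}, and \cite{lkb} for approximate critical points. The closest result to our Lemma~\ref{lem:matrix} is Theorem~1 of Ma, Chen, Lavaei and Sojoudi \cite{mcls}. It treats exact critical points and has $2L_s/\alpha_s$ in place of $L_s/\alpha_s$. We follow the same outline, remove the factor $2$ by using that the loss is quadratic in $XX^\top$, and allow a nonzero gradient.

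\textbf{Small initialization.} St\"oger and Soltanolkotabi \cite{ss} compare the early phase of GD with a power method, and \cite{mls} carries this idea to \eqref{eq:lifted}. We use the same linearization. Over a finite horizon it needs no error estimates.

\subsection{Main Contributions}
\begin{enumerate}
\item We prove the main theorem of \cite{mls} from three short lemmas (Theorem~\ref{thm:main}, Appendix~\ref{app:main}). The lower bound on $l$ is not needed. Beyond linear algebra and calculus, we use only Banach's classical theorem on symmetric tensors, to compare two norms.
\item The original proof relies on the claim that $\hat X$ is exactly stationary for $h_1$ \cite[Proposition~2]{mls}. We give a counterexample, and show that approximate stationarity suffices.
\item We prove Theorem~1 of \cite{mls}, with the same iteration count, without a tensor Weyl inequality or a recursion for the error (Theorem~\ref{thm:bias}).
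\end{enumerate}

\section{Preliminaries}
A first-order point (FOP) is a zero of the gradient. An escape direction at an FOP is a direction in which the Hessian is strictly negative. A unit matrix is one of Frobenius norm $1$. Throughout,
\[
\mu:=\tr(M^*),\qquad B:=\cA^*\cA(M^*),\qquad K:=\max_{\|M\|_F=1}\|\cA(M)\|^2 .
\]

\begin{definition}[Restricted Strong Convexity and Smoothness]
The constants $0<\alpha_s\le L_s$ satisfy
\begin{equation}\label{eq:rsc}
\alpha_s\|E\|_F^2\le\|\cA(E)\|^2\le L_s\|E\|_F^2
\end{equation}
whenever $E$ is a difference of two PSD matrices of rank at most $r$. In particular, $\alpha_s\le K$.
\end{definition}
This is Definition~2 of \cite{mls}, written out for the quadratic loss.

The Kronecker product identifies $\RR^{n^l\times r^l}$ isometrically with the tensor space $(\RR^{n\times r})^{\otimes l}$. We call a tensor $W$ \emph{symmetric} if it is fixed by all permutations of the $l$ factors.

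\begin{definition}[Approximate Rank-1 Tensors]\label{def:kappa}
The spectral norm of a symmetric tensor $W$ is $\|W\|_S:=\max_{\|V\|_F=1}|\langle W,V^{\otimes l}\rangle|$. Fix a maximizer $V$. The \emph{dominant component} of $W$ is $\langle W,V^{\otimes l}\rangle V^{\otimes l}$, and subtracting it from $W$ leaves the \emph{remainder} $W^\dagger$. We call $W$ \emph{$\kappa$-rank-1} if
\[
\|W^\dagger\|_S\le\kappa\|W\|_S .
\]
For odd $l$ we write the dominant component as $\hat X^{\otimes l}$, so that $\|W\|_S=\|\hat X\|_F^l$.
\end{definition}

Banach's theorem \cite{banach,friedland} states that $|\langle W,V_1\otimes\dots\otimes V_l\rangle|\le\|W\|_S$ for symmetric $W$ and unit $V_1,\dots,V_l$. Applied to each of the $(nr)^l$ entries of $W$, it gives
\begin{equation}\label{eq:banach}
\|W\|_F\le(nr)^{l/2}\|W\|_S .
\end{equation}

\section{The Lifted Formulation in Matrix Form}
In \cite{mls} the lifted objective is written with a permutation tensor $\mathbf P$ and the contraction $\langle\mathbf P(\mathbf w),\mathbf P(\mathbf w)\rangle_{2*[l]}$. Under the identification above, this contraction is $WW^\top$. So \eqref{eq:lifted} is the objective of \cite{mls}, multiplied by $1/4$ to match the GD update formulas used there.

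The operator $\cA_l:=\cA^{\otimes l}$ is itself a sensing operator. Its sensing matrices $A_{i_1}\otimes\dots\otimes A_{i_l}$ are symmetric matrices, and its squared norm is $K^l$. Expanding $h_l(W+t\Delta)$ in $t$ gives, for every $l\ge1$,
\begin{align}
\nabla h_l(W)&=\big(\cA_l^*\cA_l(WW^\top)-B^{\otimes l}\big)W,\label{eq:grad}\\
\nabla^2h_l(W)[\Delta,\Delta]&=\big\langle\cA_l^*\cA_l(WW^\top)-B^{\otimes l},\Delta\Delta^\top\big\rangle+2\|\cA_l(W\Delta^\top)\|^2.\label{eq:hess}
\end{align}
The following bound handles every term that involves a remainder.

\begin{lemma}\label{lem:smooth}
Let $R\ge\sqrt\mu$. On the ball $\|W\|_F\le2R^l$, the Hessian of $h_l$ is bounded by $13(KR^2)^l$ and is $12(KR)^l$-Lipschitz, both in operator norm.
\end{lemma}

\section{Implicit Bias of Gradient Descent from the Chain Rule}
This section is independent of the main theorem. We use the v-eigenvalues in the form in which they are computed in the proof of \cite[Lemma~2]{mls}:
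\begin{equation}\label{eq:veig}
\lambda_k^v(W):=\max_{\substack{\mathcal V\subseteq\RR^{n\times r}\\ \dim\mathcal V=k}}\ \min_{\substack{V\in\mathcal V\\ \|V\|_F=1}}|\langle W,V^{\otimes l}\rangle| .
\end{equation}
Let $\sigma_1>\sigma_2$ be the two largest singular values of $B$. Let $v$ be a unit vector with $Bv=\xi v$ and $|\xi|=\sigma_1$. Fix a step size $\eta>0$, a number $\kappa\in(0,1)$, and $X_0\in\RR^{n\times r}$ with $v^\top X_0\ne0$. For $0\le s<\sigma_1^l$ put
\[
t(s):=\left\lceil\ln\left(\frac{\|X_0\|_F^l}{\kappa\|v^\top X_0\|^l}\right)\Big/\ln\left(\frac{1+\eta\sigma_1^l}{1+\eta s}\right)\right\rceil .
\]

\begin{theorem}\label{thm:bias}
Let $W_0=\epsilon X_0^{\otimes l}$ and $W_{t+1}=W_t-\eta\nabla h_l(W_t)$. All iterates are symmetric. For every finite $T$ and all sufficiently small $\epsilon>0$:
\begin{enumerate}
\item[(a)] $\lambda_2^v(W_t)\le\kappa\lambda_1^v(W_t)$ for $t(\sigma_2^l)\le t\le T$;
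\item[(b)] if $\xi^l>0$, then $W_t$ is $\kappa$-rank-1 for $t(\sigma_1^{l-1}\sigma_2)\le t\le T$.
\end{enumerate}
\end{theorem}

For $r=1$, part (a) is Theorem~1 of \cite{mls}, whose iteration count is finite exactly under our assumptions on $\sigma_1,\sigma_2$ and $X_0$. For $r\ge2$ the count there is infinite, because it uses the two largest singular values of $I_r\otimes B$, which coincide. Part (a) carries no information for odd $l$, where $\lambda_2^v$ vanishes identically. We therefore add part (b), which supplies the rank-1 property used in the next section. One argument proves both parts; see Appendix~\ref{app:bias}. We do not pursue the explicit choice of $\epsilon$ in \cite[Corollary~1]{mls}.

\section{Approximate Rank-1 Tensors Inherit Escape Directions}
Let $\hat W$ be an FOP of $h_l$ close to $\hat X^{\otimes l}$. The proof of the main theorem has three steps:
\begin{enumerate}
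\item The gradient of $h_l$ at $\hat X^{\otimes l}$ is small, and hence so is the gradient of $h_1$ at $\hat X$.
\item A small gradient far from $M^*$ forces negative curvature of $h_1$.
\item This curvature passes to $h_l$ at $\hat X^{\otimes l}$, and then to $\hat W$.
\end{enumerate}
Lemma~\ref{lem:smooth} moves between $\hat W$ and $\hat X^{\otimes l}$. The next lemma moves between $h_l$ and $h_1$.

\begin{lemma}\label{lem:odd}
Let $l$ be odd and let $X,Y\in\RR^{n\times r}$.
\begin{enumerate}
\item[(a)] $\|\nabla h_l(X^{\otimes l})\|_F\ge2\big(\tfrac12\|\nabla h_1(X)\|_F\big)^l$.
\item[(b)] If $\nabla^2h_1(X)[Y,Y]=-2\nu\le0$, then $\nabla^2h_l(X^{\otimes l})[Y^{\otimes l},Y^{\otimes l}]\le-2\nu^l$.
\end{enumerate}
\end{lemma}

The second step involves no tensors. Put $\omega:=\sqrt{rL_s/\alpha_s}\ge1$.

\begin{lemma}\label{lem:matrix}
Let $X\in\RR^{n\times r}$ and $R:=(\|X\|_F^2+\mu)^{1/2}$. Suppose that
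\[
\gamma:=\alpha_s\|XX^\top-M^*\|_F^2-L_s\mu\,\lambda_r(XX^\top)-4\omega R\,\|\nabla h_1(X)\|_F>0 .
\]
Then $\mu>0$, and $\nabla^2h_1(X)[uq^\top,uq^\top]\le-\gamma/\mu$ for some unit vectors $u\in\RR^n$ and $q\in\RR^r$.
\end{lemma}

These lemmas give the main theorem. All four proofs are in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $l$ be odd, and let $\hat W$ be a symmetric, $\kappa$-rank-1 FOP of \eqref{eq:lifted} with dominant component $\hat X^{\otimes l}$. Put $R:=(\|\hat X\|_F^2+\mu)^{1/2}$ and $C:=70KR^4\sqrt{nL_s/\alpha_s}$. If
\begin{equation}\label{eq:cond}
\|M^*-\hat X\hat X^\top\|_F^2\ >\ \frac{L_s}{\alpha_s}\lambda_r(\hat X\hat X^\top)\tr(M^*)+\frac{C}{\alpha_s}\,r\kappa^{1/l},
\end{equation}
then $\hat W$ has a symmetric rank-1 escape direction, of the form $(uq^\top)^{\otimes l}$.
\end{theorem}

Theorem~2 of \cite{mls} assumes the non-strict form of \eqref{eq:cond}, with an unspecified constant, together with $\kappa\le\mathcal O(1/\|M^*\|_F^2)$ and
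\[
l>\frac1{1-\log_2(2\beta)},\qquad
\beta=\frac{L_s\tr(M^*)\lambda_r(\hat X\hat X^\top)}{\alpha_s\|M^*-\hat X\hat X^\top\|_F^2-Cr\kappa^{1/l}} .
\]
Equality in \eqref{eq:cond} makes $\beta$ equal to $1$ or undefined, and then no $l$ qualifies. So those hypotheses imply ours. The constant $C$ has no explicit dependence on $\kappa$, $l$ or $r$. Like the constant in the original proof, it depends on $\cA$, $\tr(M^*)$ and $\|\hat X\|_F$; Appendix~\ref{app:def} compares the two.

Lemma~\ref{lem:matrix} also shows that an FOP of $h_1$ satisfying \eqref{eq:cond} with $\kappa=0$ is a strict saddle before any lifting. Hence no second-order point of $h_1$ meets the sufficient conditions of \cite[Theorem~5.4]{mmls} or \cite[Theorem~4]{mls}. Lifting may still destabilize spurious minima, as the experiments in those papers indicate, but a different criterion is needed to certify this.

\section{Conclusion}
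Odd lifts preserve both slope and negative curvature, up to an $l$-th power. This reduces the main theorem of \cite{mls} to an estimate for almost stationary matrices, and removes its lower bound on $l$. The accompanying rank-1 bias of GD over a finite horizon is determined by the derivative of the GD map at the origin.

\appendix

\section{Additional Details for the Definitions}\label{app:def}
This appendix compares our statement with that of \cite{mls}. The proofs do not use it.

\textbf{The meaning of $\kappa$-rank-1.} In \cite{mls} the term is introduced by the inequality $\lambda_2^v\le\kappa\lambda_1^v$. Definition~4 there minimizes the normalized absolute value of a linear functional over a two-dimensional space of tensors, so it gives $\lambda_2^v=0$ for every tensor. The variant \eqref{eq:veig} also gives $0$ for odd $l$. The original proof uses the hypothesis only through the bound $\|W^\dagger\|_S\le\kappa\|W\|_S$, and Appendix~E of \cite{mls} evaluates $\lambda_2^v/\lambda_1^v$ by estimating $\|W^\dagger\|_S/\|W\|_S$. This is our Definition~\ref{def:kappa}.

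\textbf{An example.} Let $r=2$ and $l=3$, let $\cA$ be an isometry on symmetric matrices, and let $M^*=zz^\top\neq0$. Take a symmetric $p\in(\RR^2)^{\otimes3}$ of Euclidean norm $1$, and put $W=z^{\otimes3}p^\top$. Then $W$ is symmetric and $h_3(W)=0$, so $W$ is an FOP with no escape direction. Since $\langle W,V^{\otimes3}\rangle=\langle p,(V^\top z)^{\otimes3}\rangle$, its dominant component is given by
\[
\hat X=s^{1/3}zq^\top,\qquad s:=\max_{\|x\|=1}\langle p,x^{\otimes3}\rangle,
\]
where $q$ attains the maximum. In particular $\lambda_r(\hat X\hat X^\top)=0$. This has three consequences.
\begin{enumerate}
\item If $p$ is not rank-1, then $0<s<1$ and $\hat X\hat X^\top\ne M^*$. So \eqref{eq:cond} holds for all small $\kappa$, while $\lambda_2^v(W)=0$. The main theorem is therefore false with the literal v-eigenvalue hypothesis.
\item If $p$ is rank-1 and $\|z\|\ne1$, then $W^\dagger=0$ and $\hat X/\|\hat X\|_F$ satisfies \eqref{eq:cond} with $\kappa=0$. So $\hat X$ cannot be normalized to unit length in the theorem.
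\item If $s<1$, then $\nabla h_1(\hat X)=(s^{2/3}-1)\|z\|^2\hat X\ne0$. However, $\|W^\dagger\|_S/\|W\|_S\le\sqrt{1-s^2}/s$ tends to $0$ as $s\to1$. This contradicts \cite[Proposition~2]{mls}.
\end{enumerate}

\textbf{The constant.} In the original proof, the role of $C$ is played by a quantity of order $\mu\|\hat X\|_F^2\|\mathbf A^*\mathbf A\|_*$. The last factor is the tensor nuclear norm of $\cA^*\cA$, which is there rescaled to $1$. This norm is at least the trace of $\cA^*\cA$. By \eqref{eq:rsc}, applied to the standard orthonormal basis of symmetric matrices, the trace is at least $\alpha_sn(n+1)/2\ge\alpha_sn^{3/2}$. Also $K\le nL_s$, by \eqref{eq:rsc} and the spectral decomposition. Hence
\[
C\le70\,(L_s/\alpha_s)^{3/2}R^4\,\|\mathbf A^*\mathbf A\|_* .
\]
Under the normalization of \cite{mls}, then, $C$ is bounded in terms of $R$ and $L_s/\alpha_s$ alone.

\section{Additional Details for Implicit Bias}\label{app:bias}
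\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Permutations of the tensor factors are orthogonal maps that preserve $h_l$. They commute with the GD map, so all iterates are symmetric.

If $\xi^l<0$, then $l$ is odd. A continuous odd function has a zero on the unit circle of every plane, so $\lambda_2^v=0$ and (a) holds. Assume from now on that $\xi^l=\sigma_1^l$.

By \eqref{eq:grad}, the GD map fixes $0$, and its derivative there is $W\mapsto(I+\eta B^{\otimes l})W$. The chain rule gives, for each $t$,
\[
\lim_{\epsilon\to0}W_t/\epsilon=J_t:=(I+\eta B^{\otimes l})^tX_0^{\otimes l}.
\]
Let $V_1=vv^\top X_0/\|v^\top X_0\|$ and $\xi_1=\xi$. Choose an orthonormal basis $V_2,V_3,\dots$ of $\{V:v^\top V=0\}$ with $BV_j=\xi_jV_j$, so that $|\xi_j|\le\sigma_2$ for $j\ge2$. Then $X_0$ lies in the span of $V_1,V_2,\dots$. Passing from $X_0^{\otimes l}$ to $J_t$ multiplies the coefficient of $V_{j_1}\otimes\dots\otimes V_{j_l}$ by $(1+\eta\xi_{j_1}\cdots\xi_{j_l})^t$.

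For (a), let $Q$ be the orthogonal projection onto $(V_1^\perp)^{\otimes l}$, and let $s=\sigma_2^l$. For (b), let $Q$ be the orthogonal projection onto $(V_1^{\otimes l})^\perp$, and let $s=\sigma_1^{l-1}\sigma_2$. In both cases $Q$ keeps only terms with $|\xi_{j_1}\cdots\xi_{j_l}|\le s$, and it removes the nonzero term along $V_1^{\otimes l}$. So for $t\ge t(s)$,
\[
\|QJ_t\|_F<(1+\eta s)^t\|X_0\|_F^l\le\kappa(1+\eta\sigma_1^l)^t\|v^\top X_0\|^l=\kappa\langle J_t,V_1^{\otimes l}\rangle .
\]
For small $\epsilon$, this strict inequality persists at the finitely many times $t(s)\le t\le T$. It gives $\|QW_t\|_F<\kappa\|W_t\|_S=\kappa\lambda_1^v(W_t)$.

In case (a), every plane contains a unit $V\perp V_1$, so $\lambda_2^v(W_t)\le\|QW_t\|_F$. In case (b),
\[
\|W_t^\dagger\|_S^2\le\|W_t^\dagger\|_F^2=\|W_t\|_F^2-\|W_t\|_S^2\le\|QW_t\|_F^2 .\qedhere
\]
\end{proof}

\section{Additional Details for Escape Directions}\label{app:main}
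\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Fix a unit $\Delta$. The right side of \eqref{eq:hess} is $\Phi(W,W)-\langle B^{\otimes l},\Delta\Delta^\top\rangle$, where $\Phi$ is bilinear and $|\Phi(W,W')|\le3K^l\|W\|_F\|W'\|_F$. Since $\|B\|_F\le K\mu\le KR^2$, the first claim follows. The second follows from $\Phi(W,W)-\Phi(W',W')=\Phi(W-W',W)+\Phi(W',W-W')$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:odd}]
For odd $l$ and real $x\ge y$,
\begin{equation}\label{eq:odd}
x^l-y^l\ge2\Big(\frac{x-y}2\Big)^l .
\end{equation}
Indeed, for $d\ge0$ we have $(a+d)^l-(a-d)^l=2\sum_{j\text{ odd}}\binom lja^{l-j}d^j\ge2d^l$, because each exponent $l-j$ is even.

Put $P=\cA^*\cA(XX^\top)$ and $c=\|\cA(XY^\top)\|^2$. Each term of \eqref{eq:grad} and \eqref{eq:hess} factors on tensor powers:
\begin{align*}
\langle\nabla h_l(X^{\otimes l}),Y^{\otimes l}\rangle&=\langle PX,Y\rangle^l-\langle BX,Y\rangle^l,\\
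\nabla^2h_l(X^{\otimes l})[Y^{\otimes l},Y^{\otimes l}]&=\langle P,YY^\top\rangle^l-\langle B,YY^\top\rangle^l+2c^l .
\end{align*}
For (a), take a unit $Y$ in the direction of $\nabla h_1(X)=PX-BX$, and apply \eqref{eq:odd} to the first line. For (b), the hypothesis reads $\langle B-P,YY^\top\rangle=2(c+\nu)$. By \eqref{eq:odd}, the second line is at most $-2(c+\nu)^l+2c^l\le-2\nu^l$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:matrix}]
Put
\[
E=XX^\top-M^*,\quad D=\|E\|_F,\quad S=\cA^*\cA(E),\quad\delta=\|SX\|_F=\|\nabla h_1(X)\|_F,\quad\sigma=\lambda_r(XX^\top)^{1/2}.
\]
Split $S=S_+-S_-$ into its positive and negative parts, and let $G$ be the operator norm of $S_-$. Since $M^*\succeq0$, we have $\langle S_+,E\rangle\le\langle S_+X,X\rangle\le R\delta$. Next, $-\langle S_-,E\rangle$ is at most $\langle S_-,M^*\rangle\le G\mu$. It is also at most $G\sqrt{2r}\,D$, because $E$ has rank at most $2r$. Hence
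\begin{equation}\label{eq:G}
\alpha_sD^2\le\|\cA(E)\|^2=\langle S,E\rangle\le R\delta+G\min\{\mu,\sqrt{2r}\,D\}.
\end{equation}
The hypothesis $\gamma>0$ gives $R\delta<\alpha_sD^2/4$. So \eqref{eq:G} yields $\mu>0$, $G>0$ and $\alpha_sD\le2\sqrt r\,G$. The hypothesis also gives $L_s\mu\sigma^2\le\alpha_sD^2$, and therefore
\begin{equation}\label{eq:sigma}
L_s\mu\sigma\le\sqrt{L_s\mu\alpha_s}\,D\le2\omega RG .
\end{equation}

Choose unit vectors $u,q$ with $Su=-Gu$ and $\|Xq\|=\sigma$. Put $y=Xq$ and $\tau=|u^\top y|$. Then $\tau\le\sigma$ and $G\tau=|u^\top SXq|\le\delta$, so \eqref{eq:sigma} gives $L_s\mu\tau^2\le2\omega R\delta$. The matrix $yu^\top+uy^\top=\frac12(y+u)(y+u)^\top-\frac12(y-u)(y-u)^\top$ is covered by \eqref{eq:rsc}, so
\[
2\|\cA(yu^\top)\|^2=\tfrac12\|\cA(yu^\top+uy^\top)\|^2\le L_s(\sigma^2+\tau^2).
\]
Now \eqref{eq:hess} and \eqref{eq:G} give
\begin{align*}
\mu\,\nabla^2h_1(X)[uq^\top,uq^\top]&\le-\mu G+L_s\mu\sigma^2+L_s\mu\tau^2\\
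&\le-\alpha_sD^2+R\delta+L_s\mu\sigma^2+2\omega R\delta\ \le\ -\gamma .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\rho=\sqrt{nr}\,\kappa^{1/l}$ and $\theta=7KR^2\rho$. Then \eqref{eq:cond} reads
\begin{equation}\label{eq:gap}
\alpha_s\|\hat X\hat X^\top-M^*\|_F^2-L_s\mu\,\lambda_r(\hat X\hat X^\top)>10\,\omega R^2\theta .
\end{equation}
The left side is at most $KR^4$, so $\rho<1$. By \eqref{eq:banach} applied to $\hat W^\dagger$, we have $\|\hat W-\hat X^{\otimes l}\|_F\le(\rho R)^l$. Thus both tensors lie in the ball of Lemma~\ref{lem:smooth}. Since $\nabla h_l(\hat W)=0$, that lemma gives
\begin{equation}\label{eq:close}
\|\nabla h_l(\hat X^{\otimes l})\|_F\le2(R\theta)^l,\qquad
\|\nabla^2h_l(\hat W)-\nabla^2h_l(\hat X^{\otimes l})\|_{\mathrm{op}}\le2\theta^l .
\end{equation}

By Lemma~\ref{lem:odd}(a), $\|\nabla h_1(\hat X)\|_F\le2R\theta$. By \eqref{eq:gap}, Lemma~\ref{lem:matrix} therefore applies to $\hat X$ with $\gamma>2\omega R^2\theta\ge2\mu\theta$. It provides a unit matrix $Y=uq^\top$ with $\nabla^2h_1(\hat X)[Y,Y]=-2\nu$ for some $\nu>\theta$. Finally, Lemma~\ref{lem:odd}(b) and \eqref{eq:close} give
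\[
\nabla^2h_l(\hat W)[Y^{\otimes l},Y^{\otimes l}]\le-2\nu^l+2\theta^l<0 .\qedhere
\]
\end{proof}

\end{document}
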